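\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{\bf Confining Two-Matrix Models\\ without a Large $N$ Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hermitian two-matrix models with a fixed, confining, single trace polynomial potential are constructed for which the large $N$ limit does not exist. For every $m$ there is such a potential whose normalized traces factorize at the usual rate and converge along each residue class of $N$ modulo $m$. The $m$ limits can be placed as close as desired to the laws of any $m$ given pairs of matrices. In particular, even and odd $N$ can have different master fields. It is also shown that no sequence of sizes gives convergence for all confining potentials. These examples have high degree and couplings tuned to phase coexistence, and their free energy converges. Without tuning, there is an open set of potentials for which the traces converge but the operator norm depends on the parity of $N$.
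\end{abstract}

\section{Introduction}

The large $N$ expansion \cite{tH,BIPZ} starts from the premise that, in a matrix model with weight $\exp(-N\Tr V)$ and a fixed potential $V$, the normalized traces tend to limits. The collection of these limits is called the master field \cite{Wi}.

For one matrix the premise is a theorem, whatever the number of cuts \cite{BPS}. For several matrices it has been proved for small convex perturbations of the Gaussian \cite{GM06}, under more general convexity assumptions \cite{GS}, and for some models with bilinear couplings \cite{Gu} or at low temperature \cite{GM22}. For a general confining polynomial, Guionnet and Maurel-Segala \cite{GM22} showed that limit points exist and solve the loop equations. Whether the limit itself exists has, to our knowledge, remained open; see \cite{GM22,JLS,DJ} for the state of the problem.

The arithmetic of $N$ is known to matter beyond the leading order. Deo \cite{Deo} found an alternating term in the orthogonal polynomials of the symmetric two cut model, and wrote the kernel separately for even and odd $N$. The connected smoothed correlator, which is of order $N^{-2}$, depends on the parity of $N$ \cite{KF,BD}. The reason is that each cut holds a whole number of eigenvalues \cite{BDE}. This has been made rigorous for one matrix \cite{Sh,BG}, and for mean field eigenvalue models with a unique minimizer \cite{BGK}. In all these works the master field is unaffected.

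The present paper shows that with two matrices the parity of $N$ can change the master field itself, so that the existence question has a negative answer. The potentials are as confining as one could ask, with leading part a multiple of $X^{2M}+Y^{2M}$. Any period $m$ can occur, and the limits along the $m$ residue classes can be prescribed independently to any accuracy.

The mechanism is as follows. With two matrices, the bottom of a well can be an irreducible pair of $D\times D$ matrices, and such a well is filled $D$ dimensions at a time. If $D$ does not divide $N$, the remaining dimensions form a defect, whose action is of order $N$. We arrange for $m$ phases to have exactly the same action at order $N^2$, and for each defect to be cheapest in one of them. The defect then selects the phase. If $D$ divides $N$ there is no defect, and the selection is made by a factor $N^{-1/12}$ carried by each occupied well.

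Several ingredients are borrowed. The sum over filling numbers is that of \cite{BDE}, and the gauge fixed expansion with its group volumes is that of \cite{DGKV}. The convexity of the gauge fixing domain is familiar from gauge theory \cite{Zw}. A second matrix is used to generate a pair interaction between eigenvalues, as in the $O(n)$ model \cite{Ko}. The loop equations are treated by a variant of the method of \cite{GM06,GM07}. The phenomenon resembles the chaotic size dependence of disordered systems \cite{NS}, although there is no disorder here. Alekseev and Thom \cite{AT} recently proved a different non-convergence result, for the metric first order theory of the tracial matrix algebras.

The second section fixes the notation and states the results, along with the asymptotic formula on which they rest. The potential is constructed in the third section. The formula is derived in the fourth and fifth sections, by gauge fixing and loop equations. In the sixth section it is summed over the filling numbers, which proves the theorems. The seventh section comments on their scope.

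\section{Notation, Conventions and Asymptotic Formula}

Let $V$ be a self-adjoint polynomial in two noncommuting variables, independent of $N$. The model is defined by
\begin{equation}
Z_N=\int dX\,dY\,e^{-N\Tr V(X,Y)},\qquad
\langle f\rangle=\frac1{Z_N}\int dX\,dY\,f\,e^{-N\Tr V(X,Y)},
\end{equation}
where $X,Y$ are hermitian $N\times N$ matrices. For a pair $\bZ=(Z_1,Z_2)$ put $\|\bZ\|_p^p=\Tr|Z_1|^p+\Tr|Z_2|^p$, and let $\|\bZ\|_\infty$ be the larger of the two operator norms. Distances and volumes refer to $\|\cdot\|_2$. With $\tr=N^{-1}\Tr$, the \emph{law} of a pair is the functional $P\mapsto\tr P(\bZ)$ on polynomials. We call $V$ \emph{confining} if
\[
V=\delta\,(X^{2M}+Y^{2M})+\text{terms of degree less than }2M,\qquad\delta>0 .
\]

\begin{theorem}\label{t1}
Let $\sigma_0,\dots,\sigma_{m-1}$ be the laws of $m$ pairs of hermitian matrices of any finite sizes. Let $\mathcal P$ be a finite set of polynomials and $\theta>0$. There are a confining $V$ and tracial states $\tau_0,\dots,\tau_{m-1}$ such that $|\tau_r(P)-\sigma_r(P)|\le\theta$ for $P\in\mathcal P$, and such that for every polynomial $P$
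\begin{equation}\label{main}
\big\langle|\tr P(X,Y)-\tau_r(P)|^2\big\rangle\le\frac{C_{V,P}}{N^2}
\qquad\text{whenever }N\equiv r\pmod m .
\end{equation}
The free energy $N^{-2}\log Z_N+\log N$ converges as $N\to\infty$ through all integers.
\end{theorem}

For example, take $m=2$, the $1\times1$ pairs $(1,0)$ and $(-1,0)$, and $\mathcal P=\{X\}$. Then $\tr X$ tends almost surely to a number near $1$ along even $N$, and to a number near $-1$ along odd $N$.

One might hope to restore convergence by a good choice of sizes, such as $N=k!$. The next theorem excludes this.

\begin{theorem}\label{t2}
Let $0<\theta<1/10$, and let countably many strictly increasing sequences of positive integers be given. There is a confining $V$ such that, along each of these sequences, $\langle\tr X\rangle$ does not converge and
\[
\limsup\Prob(\|X-1\|_\infty\le\theta)\ge1-\theta,\qquad
\limsup\Prob(\|X+1\|_\infty\le\theta)\ge1-\theta .
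\]
\end{theorem}

In these two theorems finitely many couplings are tuned. For operator norms no tuning is needed.

\begin{theorem}\label{t3}
For some $M$ there is an open set of self-adjoint polynomials of degree at most $2M$, containing confining ones, with the following property. For every $V$ in this set $Z_N$ is finite, and every $\tr P(X,Y)$ converges in mean square to a constant. However, $\Prob(\|X\|_\infty\le1)\to1$ along even $N$, and $\Prob(\|X\|_\infty\ge2)\to1$ along odd $N$.
\end{theorem}

All three follow from one formula. A family of \emph{wells} is a finite family of hermitian pairs $\bA_a=(A_a,B_a)$, of sizes $d_a$, such that:
\begin{itemize}
\item the $A_a$ are diagonal, and the diagonal entries $\lambda_i$ of $\bigoplus_aA_a$ are all distinct;
\item no entry $b_{ij}$ of any $B_a$ is zero;
\item at least one well has size one.
\end{itemize}
For nonnegative integers $n=(n_a)$ with $\sum d_an_a=N$, put
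\[
\bA(n)=\bigoplus_a\bA_a\otimes1_{n_a},\qquad
\eps=\frac nN\in\Sigma=\Big\{\eps_a\ge0,\ \sum_ad_a\eps_a=1\Big\}.
\]
Let $O(n)$ be the unitary orbit of $\bA(n)$, and $O_N$ the disjoint union of these orbits. The wells are irreducible and inequivalent, so the stabilizer of $\bA(n)$ is $\prod_aU(n_a)$.

Fix the wells, and a quadratic form $\Gamma(\eps)=\sum\Gamma_{ab}\eps_a\eps_b$ with $\Gamma_{ab}=\Gamma_{ba}\ge0$ and $\Gamma_{aa}=0$. Let $\mathcal G_M$ be the set of self-adjoint polynomials $G$ of degree at most $2M$ for which the moduli of the coefficients of $G-X^{2M}-Y^{2M}$ add up to less than $1/2$.

The construction has a large integer parameter $L$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the wells and $\Gamma$. Primed constants may also depend on $L$ and on a given observable $P$. None depends on $n$.

\begin{proposition}
For every sufficiently large $L$ there are $M$, $\delta>0$, and self-adjoint polynomials $V_\gamma$ of degree less than $2M$, indexed by the real vectors $\gamma=(\gamma_a)$ with $|\gamma_a|\le2$, with the following property. Let $V=V_\gamma+\delta G$ with $G\in\mathcal G_M$, and let $N$ be large. Up to a null set, the domain of integration splits into cells $\Omega(n)$ such that:

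{\rm(i)} The contribution of $\Omega(n)$ to $Z_N$ is
\begin{equation}\label{formula}
Z(n)=\exp\big(c_N-N^2F(\eps)+O(1)\big)\prod_a(1+n_a)^{-1/12},
\end{equation}
\begin{equation}\label{F}
F(\eps)=L\,\Gamma(\eps)+L\,\gamma\cdot\eps+2\log L\sum_a\eps_a^2-\frac12\sum_a\eps_a^2\log\eps_a-\Phi(\eps).
\end{equation}
Here $c_N$ depends only on $N$ and $L$, and $N^{-2}c_N+\log N$ converges. The function $\Phi$ does not depend on $N$. It has norm at most $C$ in $C^2(\Sigma)$, and it is continuous in $\gamma$ for this norm.

{\rm(ii)} For every polynomial $P$ there is a Lipschitz function $\eps\mapsto\tau_\eps(P)$ on $\Sigma$ such that the mean of $|\tr P-\tau_\eps(P)|^2$, conditioned on $\Omega(n)$, is at most $C'/N^2$.

{\rm(iii)} Conditioned on $\Omega(n)$, with probability at least $1-Ce^{-N}$ the pair $(X,Y)$ lies within $C/L$ of $O(n)$ in the norm $\|\cdot\|_\infty$.
\end{proposition}

Note that the error in Eq.~(\ref{formula}) is uniform in $n$. It is essential that some $n_a$ may be $0$ or $1$ while others are of order $N$.

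\section{Potential}

We first need a polynomial whose trace vanishes exactly on $O_N$. Let $p(x)=\prod_i(x-\lambda_i)$. Let $\tilde p$ be the monic polynomial with simple roots at the eigenvalues of $\bigoplus B_a$. Let $e_i$ be the Lagrange polynomials, $e_i(\lambda_j)=\delta_{ij}$. For $i,j$ in the same well put $E_{ij}=b_{ij}^{-1}e_i(X)Ye_j(X)$, so that $E_{ij}^*=E_{ji}$. Consider the polynomials
\begin{equation}\label{rel}
\begin{array}{ll}
e_i(X)Ye_j(X)&(i,j\text{ in different wells}),\\[2pt]
E_{ii}-e_i(X),\quad E_{ij}E_{jl}-E_{il}&(i,j,l\text{ in the same well}),\\[2pt]
p(X),\quad X^{h-\deg p}p(X),\quad\tilde p(Y),\quad Y^{h-\deg\tilde p}\tilde p(Y),&
\end{array}
\end{equation}
where $h$ exceeds the degrees of $p$, of $\tilde p$ and of the first two lines. This list is closed under the adjoint, and its members $R$ vanish on $O_N$. Put
\[
W=\sum_RR^*R=X^{2h}+Y^{2h}+\text{terms of lower degree}.
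\]
The following is a form of the standard stability of matrix units.

\begin{lemma}\label{stab}
$\Tr W(\bZ)\ge c\,\dist(\bZ,O_N)^2$ for all $N$ and all hermitian pairs $\bZ$.
\end{lemma}

\begin{proof}
Let $\omega^2=\Tr W(\bZ)$, and write $\approx$ for equality up to $C\omega$ in $\|\cdot\|_2$. Let $\bZ'=(X',Y')$ be obtained by moving each eigenvalue of $Z_1$ to a nearest root of $p$, and each eigenvalue of $Z_2$ to a nearest root of $\tilde p$. The roots are simple, so the last line of Eq.~(\ref{rel}) gives $\|\bZ-\bZ'\|_{2j}^{2j}\le C\omega^2$ for $1\le j\le h$. Since $\|\bZ'\|_\infty\le C$, H\"older's inequality gives $R(\bZ')\approx R(\bZ)\approx0$ for every $R$.

Evaluate $e_i$ and $E_{ij}$ at $\bZ'$. The $e_i$ are then orthogonal projections with sum $1$. Choose an index $o$ in the well $a$. For each $i$ in this well, $E_{io}$ maps the range of $e_o$ into that of $e_i$, and
\[
E_{io}^*E_{io}\approx e_o,\qquad E_{io}E_{io}^*\approx e_i .
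\]
Let $U_i$ be the partial isometry in the polar decomposition of $E_{io}$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, we have $U_i\approx E_{io}$. The projections $e_o-U_i^*U_i$ and $e_i-U_iU_i^*$ have rank at most $C\omega^2$. Hence the projection $f_a$ on the intersection of the initial spaces of the $U_i$ satisfies $f_a\approx e_o$.

The operators $E'_{ij}=U_if_aU_j^*$ are exact matrix units, with $E'_{ij}\approx E_{io}E_{oj}\approx E_{ij}$ and $E'_{ii}\approx e_i$. Do this in every well. The projection $f=1-\sum_iE'_{ii}$ satisfies $f\approx0$. If $(\lambda,b)$ is a well of size one, the pair
\[
\Big(\sum_i\lambda_iE'_{ii}+\lambda f,\ \ \sum_{i,j}b_{ij}E'_{ij}+bf\Big)
\]
lies in $O_N$ and is within $C\omega$ of $\bZ'$, hence of $\bZ$.
\end{proof}

The interaction $\Gamma$ is produced by a Jacobian. Let $a(i)$ be the well containing the index $i$, and put
\begin{align*}
k(x,y)&=\sum_{i,j}\exp\Big(\frac{\Gamma_{a(i)a(j)}}{d_{a(i)}d_{a(j)}}\Big)e_i(x)^2e_j(y)^2+p(x)^4+p(y)^4,\\
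g(x)&=\sum_i\frac{\gamma_{a(i)}}{d_{a(i)}}\,e_i(x)+p(x)^2 .
\end{align*}
The polynomial $k$ is symmetric and positive on $\mathbb R^2$, and its leading form is $x^{4\deg p}+y^{4\deg p}$. Therefore $\log k$ has a bounded Hessian, and all derivatives of $k^{-L}$ are integrable. Also $g''\ge-C$. Write $k^L=\sum\kappa_{ij}x^iy^j$ and define
\begin{equation}\label{V}
\hat Y=\sum_{i,j}\kappa_{ij}X^iYX^j,\qquad
V_\gamma(X,Y)=s^{-2}\,W(X,\hat Y)+L\,g(X),\qquad s=L^{-2}.
\end{equation}
Choose $M$ with $2M>\deg V_\gamma$. The number $\delta$ will be taken small after $L$ and $M$ are fixed. By H\"older's inequality, the part of $\Tr G(\bZ)$ of degree $2M$ is at least $\frac12\|\bZ\|_{2M}^{2M}$. Hence $Z_N$ and all moments are finite.

In an eigenbasis of $X$, the map $Y\mapsto\hat Y$ multiplies the entry belonging to the eigenvalues $x,x'$ by $k(x,x')^L$. In the variables $\bZ=(X,\hat Y)$ we therefore have exactly $Z_N=\int e^{-S}d\bZ$, where
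\begin{equation}\label{S}
S(\bZ)=Ns^{-2}\Tr W(\bZ)+L\Big(\sum_{x,x'}\log k(x,x')+N\Tr g(X)\Big)+N\delta\Tr G(X,Y).
\end{equation}
Here $x$ and $x'$ each run over the $N$ eigenvalues of $X$, and $Y$ is now the function
\begin{equation}\label{Y}
Y(\bZ)=\iint\varphi(t,t')\,e^{itX}\hat Ye^{it'X}\,dt\,dt' .
\end{equation}
The function $\varphi$ is the Fourier transform of $k^{-L}$. It is bounded and decays faster than any power.

\section{Gauge Fixing}

Let $\Omega(n)$ be the set of $\bZ$ for which some nearest point of $O_N$ lies in $O(n)$. Almost every point has a unique nearest point, so these cells form a partition up to a null set.

Fix $n$ and write $\bA=(A,B)=\bA(n)$. The tangent space of the orbit at $\bA$ is the range of $\cD H=i[H,\bA]$, with $H$ hermitian. Let $\cN$ be the normal space, and let
\[
\Lambda=\{\xi:\ \|\xi\|_2\le\|\bA+\xi-\bA'\|_2\ \text{ for all }\bA'\in O_N\}\subset\cN .
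\]
This set is convex, being an intersection of half spaces. The area formula gives, for functions $f$ invariant under conjugation,
\begin{equation}\label{tube}
\int_{\Omega(n)}f\,d\bZ=\Vol O(n)\int_\Lambda f(\bA+\xi)\det(1+K_\xi)\,d\xi,\qquad
K_\xi v=\cD\cD^+\big(i[\cD^+v,\xi]\big),
\end{equation}
where ${}^+$ denotes the pseudo-inverse. On the tangent space, $1+K_\xi$ is the Hessian at $\bA$ of the function $\frac12\|\bA+\xi-\cdot\|_2^2$ on the orbit. It is affine in $\xi$, and it is symmetric and nonnegative for $\xi\in\Lambda$. Thus $-\log\det(1+K_\xi)$ is convex on $\Lambda$.

Uniformity in $n$ comes from the decomposition
\[
M_N(\mathbb C)=\bigoplus_{a,b}M_{d_a\times d_b}\otimes M_{n_a\times n_b}.
\]
Call a linear map between tuples of matrices \emph{elementary} if it has the form $\bigoplus T_{ab}\otimes\mathrm{id}$, with $T_{ab}$ independent of $n$. Its components are fixed finite sums of maps $H\mapsto\alpha H\alpha'$, with $\alpha,\alpha'$ in $\mathfrak A=\bigoplus M_{d_a}\otimes1$. So it is bounded in every Schatten norm, uniformly in $n$. Products and pseudo-inverses of elementary maps are elementary.

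After complexification, $\cD$ is elementary. So is the differential $\cR$ at $\bA$ of the list~(\ref{rel}). The quadratic part of $\Tr W(\bA+\xi)$ is $\|\cR\xi\|_2^2$. By Lemma~\ref{stab}, $\cR$ is injective on $\cN$, and it vanishes on the tangent space. The list is closed under the adjoint, so the same holds after complexification. Hence $\cR^+\cR$ is the orthogonal projection on $\cN$.

\begin{lemma}\label{ball}
There is $r_0>0$, independent of $n$, such that every $\xi\in\cN$ with $\|\xi\|_\infty\le r_0$ lies in $\Lambda$.
\end{lemma}

\begin{proof}
Let $\bA+\Delta\in O_N$, so that $\|\Delta\|_\infty\le C$. Expanding the equations $R(\bA+\Delta)=0$ gives $\|\cR\Delta\|_1\le C\|\Delta\|_2^2$. Thus
\[
2(\xi,\Delta)=2(\xi,\cR^+\cR\Delta)\le C\|\xi\|_\infty\|\Delta\|_2^2\le\|\Delta\|_2^2,
\]
which says that $\|\xi\|_2\le\|\xi-\Delta\|_2$.
\end{proof}

We now choose coordinates on $\cN$. For each $(a,b)$ take a basis $(\mathbf C_\ell)$ of the orthogonal complement of the range of $\cD_{ab}$, orthonormal for the form $2\|\cR_{ab}\,\cdot\,\|_2^2$. Call $\ell$ a \emph{letter} from $a$ to $b$. The bases can be chosen so that $\mathbf C_\ell^*=\mathbf C_{\ell^*}$ for a letter $\ell^*$ from $b$ to $a$, with $\ell^*=\ell$ if $a=b$. Then
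\[
\xi=s\sum_\ell\mathbf C_\ell\otimes\zeta_\ell,\qquad\zeta_\ell\in M_{n_a\times n_b},\qquad\zeta_{\ell^*}=\zeta_\ell^* .
\]
Put $|\zeta|^2=\sum_\ell\Tr\zeta_\ell\zeta_\ell^*$ and $|\zeta|_\infty=\max_\ell\|\zeta_\ell\|_\infty$. We have
\[
s^{-2}\|\cR\xi\|_2^2=\tfrac12|\zeta|^2,\qquad cs|\zeta|\le\|\xi\|_2\le Cs|\zeta|,\qquad\|\xi\|_\infty\le Cs|\zeta|_\infty .
\]
We regard $\Lambda$ as a set of $\zeta$. For large $L$ it contains the ball $\mathbb B=\{|\zeta|_\infty\le20\}$. The gauge fixed action is
\[
\cS(\zeta)=S(\bA+\xi)-\log\det(1+K_\xi)-LN^2\big(\Gamma(\eps)+\gamma\cdot\eps\big).
\]

A \emph{word} $w$ is a path of $|w|$ letters, and also stands for the product of the corresponding $\zeta_\ell$. It is \emph{closed} if it ends where it starts. Each well has an empty word $\emptyset_a$, with $\tr\emptyset_a=\eps_a$, since traces are always normalized by $N$.

\begin{lemma}\label{series}
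For large $L$ and small $\delta$, one has on $\mathbb B$
\[
\cS=\tfrac N2|\zeta|^2+N^2U,\qquad U=\sum_{w,w'\ \mathrm{closed}}u_{w,w'}\tr w\,\tr w' .
\]
The coefficients are symmetric, independent of $n$ and affine in $\gamma$, and
\[
\|u\|:=\sum|u_{w,w'}|\,200^{|w|+|w'|}\le\tfrac12 .
\]
On $\mathbb B$ one also has $\|(X,Y)-\bA\|_\infty\le C/L$, and $\tr P(X,Y)=\sum_wP_w\tr w$ with coefficients independent of $n$ and $\sum|P_w|\,200^{|w|}\le C'$.
\end{lemma}

\begin{proof}
Consider the series $f=\sum_w\alpha_w\otimes w$, where $\alpha_w\in M_{d_a\times d_b}$ if $w$ runs from $a$ to $b$. They form a Banach algebra with the norm $\sum\|\alpha_w\|_\infty200^{|w|}$. This algebra contains $\mathfrak A$, and the two components of $\xi$ have norm $O(s)$ in it. The normalized trace of $f$ is a series $\sum f_w\tr w$ with $\sum|f_w|200^{|w|}\le C\|f\|$. A single trace becomes a double trace on multiplication by $1=\sum d_a\tr\emptyset_a$.

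The terms of $s^{-2}W(\bA+\xi)$ of degree at least three in $\xi$ contribute $O(s)$ to $\|u\|$.

Choose fixed small discs around the $\lambda_i$ such that $\operatorname{Re}k>0$ on the products of their closures. On their boundaries, the Neumann series gives $(z-X)^{-1}=(z-A)^{-1}+O(s)$ in the Banach algebra. Now
\[
\sum_{x,x'}\log k(x,x')=\oint\!\!\oint\log k(z,z')\,\Tr(z-X)^{-1}\,\Tr(z'-X)^{-1}\frac{dz\,dz'}{(2\pi i)^2}.
\]
At $\xi=0$ the middle term of Eq.~(\ref{S}) equals $LN^2(\Gamma(\eps)+\gamma\cdot\eps)$. The rest of that term contributes $O(Ls)=O(1/L)$.

The trace of the operator $H\mapsto fHf'$ on $M_N(\mathbb C)$ is $\Tr f\,\Tr f'$. Since $\cD$ and $\cD^+$ are elementary, the trace of $K_\xi^j$ is a sum of at most $C^j$ such products, each with $\|f\|\,\|f'\|\le(Cs)^j$. So the series for $\log\det(1+K_\xi)$ contributes $O(s)$.

Finally,
\begin{equation}\label{Ycont}
Y=\oint\!\!\oint k(z,z')^{-L}(z-X)^{-1}\hat Y(z'-X)^{-1}\frac{dz\,dz'}{(2\pi i)^2}
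\end{equation}
belongs to the Banach algebra and has norm at most $C'$. This gives the series for $\tr P$, and shows that the last term of Eq.~(\ref{S}) contributes at most $C'\delta$. Hence $\|u\|\le C/L+C'\delta\le\frac12$.

For the bound in operator norm, shrink the circles in Eq.~(\ref{Ycont}) to radius $1/L$. On them $|k|\ge1-C/L$, because $\Gamma_{ab}\ge0$, and so $|k^{-L}|\le C$. The resolvents have norm $O(L)$, and they differ from those of $A$ by $O(L^2s)=O(1)$. Thus $Y$ differs from its value at $\xi=0$ by $O(1/L)$. That value is $B$, because $\Gamma_{aa}=0$. Also $\|X-A\|_\infty=O(s)$.
\end{proof}

The action need not be convex on $\Lambda$. The next lemma replaces convexity.

\begin{lemma}\label{tangent}
For large $L$ and small $\delta$, and for all $\zeta'\in\mathbb B$ and $\zeta\in\Lambda$,
\begin{equation}\label{par}
\cS(\zeta)\ge\cS(\zeta')+\big(\nabla\cS(\zeta'),\zeta-\zeta'\big)+cN|\zeta-\zeta'|^2 .
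\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\xi-\xi'$. The \emph{remainder} of a function will mean its value at $\bA+\xi$ minus its first order Taylor polynomial at $\bA+\xi'$. The remainder of $-\log\det(1+K_\xi)$ is nonnegative. We treat the three terms of Eq.~(\ref{S}) in turn.

By Lemma~\ref{ball}, $-3\xi'\in\Lambda$. Hence $\frac34\eta=\frac34\xi+\frac14(-3\xi')\in\Lambda$, which gives $\dist(\bA+\eta,O_N)\ge\frac12\|\eta\|_2$. So $\Tr W(\bA+\eta)\ge c\|\eta\|_2^2$ by Lemma~\ref{stab}. This trace has no constant or linear term in $\eta$, so by H\"older's inequality it is also at least $\frac12\|\eta\|_{2h}^{2h}-C\|\eta\|_2^2$. The two bounds together give
\[
\Tr W(\bA+\eta)\ge c\big(\|\eta\|_2^2+\|\eta\|_{2h}^{2h}\big).
\]
The remainder of $\Tr W$ differs from $\Tr W(\bA+\eta)$ by terms with at least two factors $\eta$ and at least one factor $\xi'$. These are bounded by $Cs(\|\eta\|_2^2+\|\eta\|_{2h}^{2h})$. Thus the first term of Eq.~(\ref{S}) has remainder at least $cNs^{-2}\|\eta\|_2^2$.

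The function $\sum\log k(x,x')+N\sum g(x)+CN\sum x^2$ is symmetric and convex in the $N$ eigenvalues. Every such function is a convex function of the hermitian matrix $X$ \cite{Da}. So the second term has remainder at least $-CLN\|\eta\|_2^2$.

By Duhamel's formula, the increment of $e^{itX}$ is at most $|t|\,\|\eta\|_2$ in $\|\cdot\|_2$, and its remainder is at most $t^2\|\eta\|_2^2$ in $\|\cdot\|_1$. Insert these bounds in Eq.~(\ref{Y}), writing $\hat Y=(B+\xi_2')+\eta_2$, where the first summand has bounded operator norm. It follows that the increment $\Delta$ of $(X,Y)$ satisfies $\|\Delta\|_2\le C'\|\eta\|_2$, and that the remainder of $Y$ is at most $C'\|\eta\|_2^2$ in $\|\cdot\|_1$. At the base point, $(X,Y)$ and the gradient of $\Tr G$ have operator norm at most $C'$. The terms of $\Tr G$ of degree at least two in $\Delta$ add up to at least
\[
\tfrac12\|\Delta\|_{2M}^{2M}-C'\sum_{2\le j<2M}\|\Delta\|_j^j\ \ge\ -C'\|\Delta\|_2^2 .
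\]
So the third term has remainder at least $-C'\delta N\|\eta\|_2^2$.

The total is at least $N(cL^4-CL-C'\delta)\|\eta\|_2^2$, which proves Eq.~(\ref{par}).
\end{proof}

\section{Loop Equations}

For $0\le t\le1$ let $\mu_t$ be the probability measure on $\mathbb B$ with density proportional to $\exp(-\frac N2|\zeta|^2-tN^2U)$. Write $\langle\cdot\rangle_t$ for its mean. On $\mathbb B$,
\[
|\tr w|\le20^{|w|},\qquad|\nabla\tr w|\le\frac{|w|\,20^{|w|}}{\sqrt N},\qquad\|\nabla^2\tr w\|\le\frac{|w|^2\,20^{|w|}}N .
\]
By Lemma~\ref{series} the Hessian of $N^2U$ has norm at most $N/2$. So the action of $\mu_t$ has Hessian at least $N/2$ on a convex set. For such a measure, $\operatorname{Var}f\le2N^{-1}\langle|\nabla f|^2\rangle_t$, and a $1$-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-Nx^2/4}$ \cite{BL,Le}. In particular
\begin{equation}\label{var}
\operatorname{Var}_{\mu_t}(\tr w)\le2\,|w|^2\,20^{2|w|}N^{-2}.
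\end{equation}

We first show that the cutoff is not felt:
\begin{equation}\label{edge}
\mu_t(|\zeta|_\infty>17)\le Ce^{-3N}.
\end{equation}
By invariance under $\prod U(n_a)$, the mean $\langle\zeta_\ell\rangle_t$ is zero for a letter joining different wells, and is a multiple of the identity for a letter from $a$ to $a$. In the second case, condition on the other letters. The gradient $\nabla_\ell(NU)$ with respect to $\zeta_\ell$ has operator norm at most $1$. By Brouwer's theorem the map $\zeta_\ell\mapsto-t\nabla_\ell(NU)$ has a fixed point $\zeta^0$ with $\|\zeta^0\|_\infty\le1$, and this is a critical point of the conditional action. Integrate by parts against the vector field $\zeta_\ell-\zeta^0$, which points outward on the boundary. This bounds the conditional mean of $\frac N2\|\zeta_\ell-\zeta^0\|_2^2$ by the dimension $n_a^2$. Taking traces,
\[
\|\langle\zeta_\ell\rangle_t\|_\infty\le1+\sqrt{2n_a/N}\le3 .
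\]
The norm of $\zeta_\ell-\langle\zeta_\ell\rangle_t$ is at most twice the largest real part of its matrix elements between the points of two $\frac14$-nets of the unit spheres. There are at most $9^{4N}$ of these. Each exceeds $7$ with probability at most $e^{-49N/4}$, and Eq.~(\ref{edge}) follows.

Next we show that $\Lambda\setminus\mathbb B$ is negligible. Let $\tilde\cS(\zeta)$ be the supremum over $\zeta'\in\mathbb B$ of the right side of Eq.~(\ref{par}). It is convex on the whole space, equal to $\cS$ on $\mathbb B$, and at most $\cS$ on $\Lambda$. Marginals of log-concave functions are log-concave \cite{Pr}, so
\[
J(\rho)=\int_{|\zeta|_\infty\le\rho}e^{-\tilde\cS}d\zeta
\]
is log-concave in $\rho$. Eq.~(\ref{edge}) gives $J(17)\ge(1-Ce^{-3N})J(20)$, and therefore
\[
J(N^2)\le(1+CN^2e^{-3N})\,J(20).
\]
For $|\zeta|_\infty>N^2$ the choice $\zeta'=0$ gives $\tilde\cS\ge cN|\zeta|^2$, since $|\cS(0)|\le N^2$ and $|\nabla\cS(0)|\le N^{3/2}$. Also $J(20)\ge e^{-CN^2\log N}$, by comparison with the Gaussian integral. (The net argument shows that the Gaussian measure without cutoff gives mass $1-O(e^{-3N})$ to $\mathbb B$.) Hence for every $j$
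\begin{equation}\label{out}
\int_{\Lambda\setminus\mathbb B}(1+|\zeta|)^je^{-\cS}d\zeta\le C_j\,e^{-N}J(20).
\end{equation}
Together with Lemma~\ref{series}, this proves part (iii) of the Proposition.

It remains to compute on $\mathbb B$. Consider functions $T$ on closed words, with the norm
\[
\|T\|=\sup_w\,(1+|w|)^2\,100^{-|w|}\,|T(w)| .
\]
Define a bilinear map $\mathcal B_t$, with value zero on the empty words, by
\[
\mathcal B_t(T,T')(\ell w)=\sum_{w=w_1\ell^*w_2}T(w_1)T'(w_2)
-2t\sum_{v,v'}u_{v,v'}\sum_{v=v_1\ell^*v_2}T(v_1wv_2)\,T'(v').
\]
Let $j=|\ell w|$. For the first sum we use $(1+j)^2\sum_{i+i'=j-2}(1+i)^{-2}(1+i')^{-2}\le30$. For the second we use $|v_1wv_2|=j+|v|-2\ge j-1$ and $|v|\le2^{|v|}$. The result is
\[
\|\mathcal B_t\|\le(30+8\|u\|)/100^2<1/100 .
\]
Regard $\eps$ as the function equal to $\eps_a$ on $\emptyset_a$ and to zero on the other words. For complex $\eps$ with $|\eps_a|<2$, the map $T\mapsto\eps+\mathcal B_t(T,T)$ sends the ball $\|T\|\le3$ into itself, with Lipschitz constant at most $6/100$. Its fixed point $T_{\eps,t}$ is holomorphic in $\eps$, and uniformly Lipschitz in $t$ and $u$.

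Let $T_N(w)=\langle\tr w\rangle_t$, so that $\|T_N\|\le1$. Let $\chi=\min\{1,(20-|\zeta|_\infty)_+\}$. For a closed word $\ell w$,
\[
\frac1{N^2}\sum_{i,i'}\int\frac{\partial}{\partial(\zeta_{\ell^*})_{ii'}}\Big(\chi\,w_{ii'}\,e^{-\frac N2|\zeta|^2-tN^2U}\Big)d\zeta=0 .
\]
This is the equation $T_N(\ell w)=\mathcal B_t(T_N,T_N)(\ell w)$, up to two errors. The first comes from $1-\chi$ and $\nabla\chi$, and is at most $Cj\,20^je^{-3N}$ by Eq.~(\ref{edge}). The second comes from replacing means of products of traces by products of means, and is at most $Cj^3\,20^jN^{-2}$ by Eq.~(\ref{var}). Both have norm $O(N^{-2})$. The contraction property then gives
\begin{equation}\label{planar}
\|T_N-T_{\eps,t}\|\le CN^{-2},\qquad\eps=n/N .
\end{equation}

Put $\tau_\eps(P)=\sum_wP_wT_{\eps,1}(w)$. It is holomorphic in $\eps$, hence Lipschitz on $\Sigma$. By Eq.~(\ref{Y}), $|\tr P|\le C'(1+|\zeta|)^{\deg P}$ everywhere. Part (ii) now follows from Eqs.~(\ref{var}), (\ref{out}) and (\ref{planar}).

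For part (i), note that $\dim\cN=N^2+\sum n_a^2$. The logarithm of the normalization of $\mu_t$ has derivative $-N^2\langle U\rangle_t$. Eqs.~(\ref{var}) and (\ref{planar}) therefore give
\[
J(20)=\Big(\frac{2\pi}N\Big)^{\frac12\dim\cN}e^{N^2\Phi_0(\eps)+O(1)},\qquad
\Phi_0(\eps)=-\operatorname{Re}\int_0^1\sum_{w,w'}u_{w,w'}T_{\eps,t}(w)T_{\eps,t}(w')\,dt .
\]
By Cauchy's estimates $\Phi_0$ is bounded in $C^2(\Sigma)$, and is continuous in $\gamma$ for this norm.

The remaining factors in Eq.~(\ref{tube}) are exact. The product of the nonzero singular values of an elementary map is the exponential of a fixed quadratic form in $n$. So is the Gram determinant of the coordinates $\zeta$, apart from the powers of $s$. The stabilizer has volume $\prod d_a^{n_a^2/2}\Vol U(n_a)$ inside $U(N)$. Thus
\[
\Vol O(n)\,d\xi=e^{Q(n)}\,s^{\dim\cN}\,\frac{\Vol U(N)}{\prod_a\Vol U(n_a)}\,d\zeta,
\]
where the quadratic form $Q$ depends only on the wells. Now $\Vol U(l)=(2\pi)^{l(l+1)/2}/\prod_{j<l}j!$. The asymptotics of the Barnes function give, for all $l\ge0$,
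\[
-\log\Vol U(l)=\frac{l^2}2\Big(\log\frac l{2\pi}-\frac32\Big)-\frac1{12}\log(1+l)+O(1).
\]
Collecting the factors yields Eqs.~(\ref{formula}) and (\ref{F}), with
\[
c_N=\log\Vol U(N)+\frac{N^2}2\log\frac{2\pi s^2}N,\qquad\Phi=\Phi_0+Q-\frac34\sum_a\eps_a^2 .
\]
This completes the proof of the Proposition.

\section{Correlation Functions}

Take $m$ disjoint nonempty groups of wells $I_0,\dots,I_{m-1}$, called \emph{phases}, in which every well has size $D$. Add one \emph{defect} well $j$ of each size $j=1,\dots,D-1$. Let $S_r=D\sum_{a\in I_r}\eps_a$, and let $\Sigma_r$ be the face $\{S_r=1\}$ of $\Sigma$. Fix a point $\alpha^r\in\Sigma_r$ with $\alpha_a^r>0$ for all $a\in I_r$. Constants may now depend on these points as well. Choose
\begin{equation}\label{choice}
\Gamma(\eps)=\frac3D\sum_{r<r'}S_rS_{r'}+\sum_r\ \sum_{j\not\equiv r\ (\mathrm{mod}\ m)}S_r\,\eps_j,\qquad
\gamma\cdot\eps=2\sum_j\eps_j+\frac{\log L}L\,\beta\cdot\eps .
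\end{equation}
Here $j$ runs over the defects. The vector $\beta$ vanishes on the defects and has $|\beta_a|\le5$. Then
\[
F=L\,H+\log L\,\big(\beta\cdot\eps+2|\eps|^2\big)-\Psi,\qquad
H=\Gamma+2\sum_j\eps_j,\qquad\Psi=\frac12\sum_a\eps_a^2\log\eps_a+\Phi .
\]
The function $H$ is nonnegative and vanishes exactly on the faces $\Sigma_r$. The function $\Psi$ is bounded in $C^1(\Sigma)$.

We tune $\beta$ so that the phases coexist. The requirement is that the restriction of $F$ to each $\Sigma_r$ vanish at $\alpha^r$ together with its gradient. Equivalently, $\beta\cdot x$ must be the affine function on $\Sigma_r$ tangent at $\alpha^r$ to $-2|x|^2+\Psi(x)/\log L$. An affine function on $\Sigma_r$ is a linear form in a unique way, so the requirement reads
\[
\beta_a=-4\alpha_a^r+2D|\alpha^r|^2+O(1/\log L),\qquad a\in I_r,
\]
where the last term is a continuous function of $\beta$. For large $L$ the right side maps the cube $|\beta_a|\le5$ into itself. Brouwer's theorem gives a solution, which does not depend on $N$. The Taylor remainder of $\Psi$ at $\alpha^r$ is at most $C|x-\alpha^r|^2$ in modulus on $\Sigma_r$. So for large $L$
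\begin{equation}\label{face}
\log L\,|x-\alpha^r|^2\le F(x)\le3\log L\,|x-\alpha^r|^2,\qquad x\in\Sigma_r .
\end{equation}

Consider next the neighbourhood $\mathcal U_r=\{S_r>1-c_0\}$, where $c_0<\frac12$ is small and independent of $L$. Use on it the coordinates $x=(\eps_a/S_r)_{a\in I_r}\in\Sigma_r$ and $y=(\eps_b)_{b\notin I_r}$, and write $|y|=\sum y_b$. In these coordinates $H$ does not depend on $x$, and
\[
H=\sum_{b\notin I_r}c_{rb}\,y_b+O(|y|^2),\qquad
c_{rb}=\begin{cases}2&\text{if $b$ is a defect of size $\equiv r\pmod m$},\\3&\text{otherwise}.\end{cases}
\]
Write $F(\eps)=F(x)+\Theta(x,y)$. Taking $c_0$ small and then $L$ large, we get
\begin{equation}\label{theta}
\Big|\Theta(x,y)-L\sum_bc_{rb}\,y_b\Big|\le\frac L4|y|,\qquad
|\Theta(x,y)-\Theta(\alpha^r,y)|\le C'|y|\,|x-\alpha^r| .
\end{equation}
The first bound holds because $F-LH$ has Lipschitz constant $O(\log L)$. The second is clear for the $C^2$ part of $F$. The terms $y_b^2\log y_b$ do not depend on $x$. For $a\in I_r$, the difference
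\[
\eps_a^2\log\eps_a-x_a^2\log x_a=(S_r^2-1)\,x_a^2\log x_a+x_a^2\,S_r^2\log S_r
\]
is Lipschitz in $x$ with constant $O(|y|)$.

Put $\cZ(n)=e^{-c_N}Z(n)$. Outside the sets $\mathcal U_r$ we have $H\ge c$, hence $F\ge1$ and $\cZ(n)\le Ce^{-N^2}$. In $\mathcal U_r$, Eqs.~(\ref{face}) and (\ref{theta}) give
\begin{equation}\label{crude}
\cZ(n)\le C\exp\Big(-LN\sum_{b\notin I_r}\big(c_{rb}-\tfrac14\big)n_b\Big).
\end{equation}
The number of possible $n$ is bounded by a power of $N$.

A \emph{sector} of phase $r$ is the set of $n$ with $\eps\in\mathcal U_r$ and with given values of the $n_b$, $b\notin I_r$. It is \emph{pure} if these values are all zero. Consider a nonempty sector with $\sum_{b\notin I_r}n_b\le1$, and put $v=NS_r(x-\alpha^r)$, so that $v_a=n_a-NS_r\alpha_a^r$. In this sector Eqs.~(\ref{face}) and (\ref{theta}) give
\[
|v|^2-C'|v|\le N^2\big(F(\eps)-\Theta(\alpha^r,y)\big)\le C'(|v|^2+|v|).
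\]
Moreover $cN/(1+|v|)\le1+n_a\le2N$ for $a\in I_r$, and the sector contains a point with all $|v_a|\le1$. Summing Eq.~(\ref{formula}) over the sector, we obtain
\begin{equation}\label{sharp}
c'\,\mathcal T\le\sum\cZ(n)\le\sum(1+|v|^2)\,\cZ(n)\le C'\,\mathcal T,\qquad
\mathcal T=N^{-|I_r|/12}\,e^{-N^2\Theta(\alpha^r,y)} .
\end{equation}
Since $|\eps-\alpha^r|\le C(1+|v|)/N$, the mean of $|\eps-\alpha^r|^2$ in such a sector is at most $C'/N^2$.

The three theorems correspond to three choices of wells.

\medskip\noindent
(a). \emph{Proof of Theorem~\ref{t1}.} Let $D\ge2$ be a common multiple of $m$ and of the sizes of the given pairs. By taking direct sums, realize each $\sigma_r$ by a pair of size $D$ whose first matrix is diagonal. Let the wells of $I_r$ be small generic perturbations of this pair, with diagonal first matrices and with laws within $\theta/2$ of $\sigma_r$ on $\mathcal P$. Take
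\[
|I_0|=1,\qquad|I_r|=25\quad(r\ne0).
\]
Choose the defects generically, let $\alpha^r$ be the centre of $\Sigma_r$, and take $G=X^{2M}+Y^{2M}$. Then $V$ is confining.

Suppose that $N\equiv j\pmod D$ with $0<j<D$. There is no pure sector, because $\sum_{b\notin I_r}d_bn_b\equiv j\pmod D$. Consider the sector with a single defect $j$, in the phase $r\equiv j\equiv N\pmod m$. By Eqs.~(\ref{theta}) and (\ref{sharp}) its weight is at least $c'N^{-25/12}e^{-9LN/4}$. In every other sector, of any phase, the sum in Eq.~(\ref{crude}) is at least $11/4$. Everything outside the chosen sector therefore has exponentially small probability.

Suppose that $D$ divides $N$, so that $N\equiv0\pmod m$. By Eq.~(\ref{sharp}) the pure sector of phase $0$ has weight at least $c'N^{-1/12}$, and the other pure sectors have weight at most $C'N^{-25/12}$. The remaining weight is exponentially small. So the pure sector of phase $0$ has probability at least $1-C'/N^2$.

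In both cases $\langle|\eps-\alpha^r|^2\rangle\le C'/N^2$, where $r\equiv N\pmod m$. Part (ii) of the Proposition gives Eq.~(\ref{main}) with $\tau_r=\tau_{\alpha^r}$. This is a tracial state, being a limit of the states $\langle\tr(\cdot)\rangle$. By part (iii), on $\mathcal P$ it is within $\theta/2$ of the average of the laws of the wells of $I_r$, provided $L$ is large. Hence it is within $\theta$ of $\sigma_r$. Finally $|\log Z_N-c_N|\le C'N$, so the free energy converges.\qed

\medskip\noindent
(b). \emph{Proof of Theorem~\ref{t2}.} Take $D=1$ and $m=2$, so that there are no defects. Give each phase two wells, with $A_a$ within $\theta/2$ of $1$ for $a\in I_0$, and within $\theta/2$ of $-1$ for $a\in I_1$. Take $G=X^{2M}+Y^{2M}$ and $\alpha^r=(\nu_r,1-\nu_r)$.

By Weyl's theorem \cite{We}, if $(N_k)$ is a strictly increasing sequence of integers, then $(N_k\nu)$ is equidistributed modulo $1$ for almost every $\nu$. Apply this to all nonzero integer combinations of $\nu_0$ and $\nu_1$. We can thus choose $(\nu_0,\nu_1)\in(0,1)^2$ so that $(N\nu_0,N\nu_1)$ is equidistributed on the torus along each of the given sequences. This choice is made before that of $L$.

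Let $\omega_r$ be the distance from $N\nu_r$ to the integers, and let $\cZ_r$ be the weight of the pure sector of phase $r$. Its points are $(l,N-l)$, and for them $N^2|x-\alpha^r|^2=2(l-N\nu_r)^2$. Eqs.~(\ref{formula}) and (\ref{face}) give
\[
cL^{-6\omega_r^2}\le N^{1/6}\cZ_r\le C\sum_l\big(1+|l-N\nu_r|\big)L^{-2(l-N\nu_r)^2}\le CL^{-2\omega_r^2},
\]
with constants independent of $L$. The remaining weight is exponentially small in $N$. In particular the free energy converges.

Each sequence contains infinitely many $N$ with $\omega_0\le\frac1{10}$ and $\omega_1\ge\frac25$. For these, $\cZ_1/\cZ_0\le CL^{-1/4}$. It also contains infinitely many $N$ with the two phases exchanged. For large $L$, part (iii) now gives the two stated inequalities. By parts (ii) and (iii), $\langle\tr X\rangle$ is eventually larger than $\frac12$ along the first set of $N$, and smaller than $-\frac12$ along the second.\qed

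\medskip\noindent
(c). \emph{Proof of Theorem~\ref{t3}.} Take $m=1$ and $D=2$. Let $I_0$ consist of one well with $\|A_a\|_\infty\le\frac12$, and let the defect be the $1\times1$ pair $(3,1)$. The face $\Sigma_0$ is a single point, so we put $\beta=0$ and do not tune. Subtract from $F$ the constant $F(\alpha^0)=O(\log L)$, and adjust $c_N$ accordingly. Eqs.~(\ref{face})--(\ref{sharp}) then hold for every $G\in\mathcal G_M$. The potentials $V_\gamma+\delta G$ form an open set, and those with leading part $\delta(X^{2M}+Y^{2M})$ are confining.

As in (a), with probability tending to one there is no defect for even $N$, and exactly one for odd $N$. In both cases $\eps\to\alpha^0$, so the traces converge by part (ii). By part (iii), with probability tending to one, $\|X\|_\infty\le\frac12+C/L$ for even $N$ and $\|X\|_\infty\ge3-C/L$ for odd $N$.\qed

\section{Conclusion}

It has been shown that a confining single trace polynomial potential need not determine a master field. The failure occurs already for two matrices, which is the smallest possible number. It occurs although the free energy converges, and in Theorem~\ref{t1} although the variances of all normalized traces are $O(N^{-2})$. Its origin is the integrality of the filling numbers, the same fact that makes the two cut correlators depend on the parity of $N$.

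Some tuning in Theorems~\ref{t1} and \ref{t2} is to be expected. Suppose that the free energy converges for all potentials near $V$ with the same leading part. Its limit is convex in the couplings, hence differentiable almost everywhere. At a point of differentiability, $\langle\tr P\rangle$ converges for $\deg P<2M$. Theorem~\ref{t3} shows that operator norms have no such protection.

The convergence of the free energy for all confining potentials, which is tied to the definition of microstates free entropy \cite{GM22}, is not decided here. The degree of the potentials in Eq.~(\ref{V}) is large, and it would be interesting to know whether a quartic two-matrix model can behave in the same way.

\end{document}
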